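# A Converse to the Writeoff Lemma for the Multiarmed Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multiarmed bandit problem with irreversible retirement, no idling, and a discount factor that varies with time. If the factor never increases, Tsitsiklis's inequality for the optimal reward remains valid, and a writeoff policy with time-dependent writeoff sets is optimal. If the factor increases even once, by any amount, then the gain over retirement can be any prescribed nonnegative function on a finite product set of initial states, although every proper subcollection of the projects has gain zero. In particular, the retirement region can be any subset of that set.**

## I. The Main Result

Tsitsiklis [1] proved an inequality which says that the projects of a bandit problem are never complementary, and deduced that they can be abandoned one at a time. We determine exactly how far this extends beyond geometric discounting, and show that past that boundary the optimal reward is arbitrary.

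We are given $N$ projects. Project $i$ has a countable state space and a bounded reward function $R^i$. It makes an independent Markov transition when it is worked on, and is frozen otherwise. We are also given discount factors $\alpha_t\in[0,1)$, and we set
$$\beta_0=1,\qquad \beta_{t+1}=\alpha_t\beta_t,\qquad \gamma_t=\sum_{u\ge t}\beta_u .$$
We assume that $\gamma_0<\infty$, and take $\alpha_t=0$ whenever $\beta_t=0$. At time $t$ we must either work on some project $i$, earning $\beta_tR^i(x^i)$, or retire for good, earning $M\gamma_t/\gamma_0$. Policies are compared by their expected total reward, as seen from time 0. Constant $\alpha_t$ gives the model of [1].

Let $V(x,M)$ be the optimal reward from the joint state $x=(x^1,\dots,x^N)$. Let $W(x,M)$ be the optimal reward among policies that do not retire at time 0, so that $V=\max\{M,W\}$. Let $V^i(x^i,M)$ be the optimal reward with project $i$ alone, and $U^i(y^i,M)$ the optimal reward with the other projects alone, $y^i$ being their joint state. The lemma of [1] states that, for constant $\alpha_t$,
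$$V(x,M)\le V^i(x^i,M)+U^i(y^i,M)-M. \tag{1}$$

For geometric discounting, Weber [3] strengthened (1) to submodularity in the set of projects, and Caro and Das Gupta [4] showed that project-by-project retirement survives ambiguity in the transition probabilities. For general discounting, the closest work is that of Berry and Fristedt [5], [6]. They showed that a Bernoulli bandit with one known arm reduces to a stopping problem when $(\gamma_t)$ is log-concave, and that the index rule is tied to geometric discounting. Inequality (1) does not need an index rule, and those results do not say when it holds for Markov projects, or what remains when it fails.

We say that there is an *ascent at $a$* if $\alpha_a<\alpha_{a+1}$. Having no ascent is the same as log-concavity of $(\beta_t)$, and this includes geometric discounting truncated at a finite horizon. Quasi-hyperbolic discounting, $\alpha_0<\alpha_1=\alpha_2=\cdots$, has an ascent at 0. Hyperbolic discounting, $\beta_t=(1+ct)^{-p}$ with $c>0$ and $p>1$, has an ascent at every time. So does any mixture of two distinct geometric sequences with ratios in $(0,1)$.

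*Theorem 1:*

a) If there is no ascent, then (1) holds for all projects.

b) Suppose that there is an ascent. Let $N\ge2$, let $X=X^1\times\cdots\times X^N$ be a product of nonempty finite sets, and let $F:X\to\mathbb R$ and $M\in\mathbb R$ be arbitrary. Then there are $N$ finite-state projects, whose state spaces contain $X^1,\dots,X^N$, such that for every $x\in X$
$$W(x,M)=M+F(x),$$
while every proper subcollection of the projects has optimal reward $M$.

In part b), the right-hand side of (1) equals $M$ for every $i$, and the left-hand side is the arbitrary function $M+\max\{0,F\}$. The rewards of the projects may be very large compared with $F$. Part a) is a modest extension of [1]; the substance of the theorem is part b).

Subtracting $M/\gamma_0$ from every $R^i$, and replacing $M$ by 0, lowers the reward of every policy by $M$. We therefore take $M=0$ in all proofs.

*Proof of a):* For a set $I$ of projects, let $g_t^I(x)$ be the optimal reward using only $I$, under the factors $\alpha_t,\alpha_{t+1},\dots$. With $x'$ denoting the state after a step of project $i$,
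$$g_t^I(x)=\max\Big\{0,\ \max_{i\in I}\big\{R^i(x^i)+\alpha_tE[g_{t+1}^I(x')]\big\}\Big\}. \tag{2}$$
Since $\alpha_t\le\alpha_0<1$, successive approximation of (2), started from zero, converges [7]. By induction, each iterate is nonnegative and nonincreasing in $t$. Hence
$$0\le g_{t+1}^I\le g_t^I. \tag{3}$$

Fix a policy for all $N$ projects. Add $\beta_tg_t^I(x_t)$ to the discounted reward collected from $I$ before time $t$. The sum is a bounded supermartingale: use (2) when a project in $I$ is worked on, and (3) otherwise. The expected reward from $I$ is therefore at most $g_0^I(x)$. Adding these bounds for $I=\{i\}$ and for its complement gives (1). ∎

If idling at zero reward were permitted, then $\beta_{t+1}g_{t+1}^I\le\beta_tg_t^I$ would be automatic, and (1) would hold for every discount sequence. Part b) thus depends on retirement being the only alternative to work, as it is in [1].

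For part b) we build one project, the *leader*, and several *helpers*. The leader announces a number $j$, and a loss occurs unless some helper is suited to $j$. We say that a helper is *started* when it is first worked on.

*Lemma 1:* Suppose that there is an ascent, and let $m,n\ge1$ and $\epsilon\in(0,1)$. There exist

- a finite-state leader with distinguished states $\xi_0,\dots,\xi_m$,
- for each $C\subseteq\{1,\dots,m\}$, a finite-state helper *of type $C$*, with a specified initial state, and
- numbers $T_0,\dots,T_m\ge0$ and $\ell_1,\dots,\ell_m>0$,

with the following properties. Let $\mathcal H$ be any family of between 1 and $n$ helpers, with repeated types allowed. Say that $\mathcal H$ *covers* $j$ if $j$ belongs to the type of some member.

i) Suppose that at time 1 the leader is in $\xi_j$ and no helper has been started. Then the optimal reward from time 1 on, with the weights $\beta_t$, is $T_j-L_j(\mathcal H)$. Here $L_0=0$ and, for $j\ge1$,
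$$0\le L_j(\mathcal H)\le\epsilon\ell_j\ \text{ if $\mathcal H$ covers $j$},\qquad L_j(\mathcal H)\ge\ell_j\ \text{ otherwise}.$$

ii) Give the leader a new initial state, with any reward $r\le1$ and any transition probabilities to $\xi_0,\dots,\xi_m$. Then every policy that starts a helper at time 0 earns at most $-1$.

The lemma is proved in Section II.

*Proof of b):* Add one element to each $X^i$, and put $F=-1$ at every point that has a new coordinate. It suffices to obtain $W=F$ on the enlarged product. Indeed, a policy for a subcollection omitting project $i$ is also a policy for the whole system with project $i$ in its new state. It therefore earns at most $-1$ unless it retires at once. Since all rewards can be multiplied by a positive constant, we may assume that $|F|\le1$, and we need only obtain $W=\delta F$ for some $\delta>0$.

Let $Y=X^2\times\cdots\times X^N$, and identify $Y$ with $\{1,\dots,m\}$. Apply Lemma 1 with $n=N-1$ and $\epsilon=1/(3m)$. For $i\ge2$, let project $i$ be a disjoint union of helpers, in which $x^i\in X^i$ is the initial state of a helper of type $\{z\in Y:z^i\ne x^i\}$. The helpers selected by $y\in Y$ cover every $z\in Y$ except $z=y$. Writing $L(z,y)$ for the corresponding losses, we have
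$$L(z,z)>0,\qquad 0\le L(z,y)\le\epsilon L(z,z)\quad(y\ne z).$$

Fix $x^1\in X^1$. The map $u\mapsto u'$ given by
$$u'_y=2-F(x^1,y)-\sum_{z\ne y}u_z\frac{L(z,y)}{L(z,z)}$$
is a contraction of $[0,3]^Y$ into itself. Its fixed point yields numbers $w_z=u_z/L(z,z)\ge0$ such that
$$\sum_z w_zL(z,y)=2-F(x^1,y)\qquad\text{for all }y\in Y. \tag{4}$$

Choose $\delta\in(0,1/2]$ so that $\delta\sum_zw_z\le1$ for every $x^1$. Project 1 is the leader, with the elements of $X^1$ as new initial states. From $x^1$ it moves to $\xi_z$ with probability $\pi_z=\delta w_z$, and to $\xi_0$ with the remaining probability $\pi_0$. Its reward at $x^1$ is
$$r=2\delta-\sum_{j=0}^m\pi_jT_j\le1 .$$
By i) and (4), the best policy that begins with the leader earns
$$2\delta-\delta\big(2-F(x^1,y)\big)=\delta F(x^1,y)>-1 .$$
By ii), it is worse to begin with a helper. Hence $W=\delta F$. ∎

## II. Proof of Lemma 1

### A. An Ascent at Some $a\ge1$

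The leader will hold an investment that is profitable only if it is postponed. A helper fills the waiting time, at a price that exactly cancels the profit. Much smaller rewards then decide which helper is hired.

Choose $\theta\in(\alpha_a,\alpha_{a+1})$ so that the numbers
$$h_t=\beta_{t+1}-\theta\beta_t\qquad(\beta_t>0)$$
are distinct. This excludes only countably many $\theta$, because $\beta_t$ is strictly decreasing while it is positive. Put $h_t=0$ if $\beta_t=0$. We have $h_a<0<h_{a+1}$ and $h_t\to0$. The maximum $H>0$ of $h_t$ over $t\ge a$ is therefore attained at a unique $b\ge a+1$, and $\beta_{b+1}>0$.

Let $K$ be a large number and let $B_0=(n+1)(m+1)$. A project is *dead* if it is in an absorbing state with reward $-(2K+B_0+1)$.

*The leader.* The state $\xi_0$ is dead. From $\xi_j$, $j\ge1$, the leader makes $a-1$ steps with reward 0. Its next step, the *investment*, has reward $-K\theta$, and a fair coin is then tossed. The following step pays $2K$ on heads and $j$ on tails, after which the leader is dead.

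*A helper of type $C$.* Its first step has reward $-KH/\beta_a$, and its next $b-a-1$ steps have reward 0. It then reveals a random number $Z$, which is the reward of its next step, after which it is dead. To generate $Z$, draw $k$ uniformly from $\{1,\dots,m\}$. Put $Z=k$ if $k\notin C$, and $Z=k\pm1$ with equal probabilities if $k\in C$. Then
$$EZ=\frac{m+1}{2},\qquad E\max\{j,Z\}=\frac1m\sum_{k=1}^m\max\{j,k\}+\frac{1}{2m}\mathbf 1\{j\in C\}, \tag{5}$$
because $\max\{j,\cdot\}$ is affine on $[k-1,k+1]$ unless $k=j$.

The positive rewards along any path total at most $2K+B_0$. Working on a dead project at time $t$ therefore earns at most $-\beta_t$ from then on, and we may disregard such policies. Finitely many deterministic policies remain. The expected reward of each is $KA+B$, where $KA$ collects the terms proportional to $K$. Neither $A$ nor $B$ depends on $K$, and $B\le B_0$.

The investment cannot be made before time $a$. If it is made at time $t$, its conditional expected contribution to $A$, including the prize $2K$, is at most $h_t$. When $t=b$, equality requires that the prize be collected at once. Thus $A\le E[A^*]$, where
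$$A^*=\sum_t h_t\mathbf 1\{\text{investment at }t\}-\frac H{\beta_a}\sum_u\beta_u\mathbf 1\{\text{a helper is started at }u\}.$$

Start at time 1 from $\xi_j$, $j\ge1$. If no helper is started by time $a$, there are two possibilities. Either we retire without investing, and $A^*=0$, or we invest at time $a$, and $A^*\le h_a<0$.

If a helper is started at a time $u\le a$, then $A^*\le H-H\beta_u/\beta_a\le0$. Equality requires that $u=a$, that the investment be made at time $b$, and that no other helper be started while $\beta_t>0$. In that case the times $a,\dots,b-1$ are all spent on this one helper.

Nothing random is observed between time 1 and the decision at time $a$. Hence $A\le0$ for every policy, and a deterministic policy with $A=0$ either retires with reward 0 or follows the schedule just described with a fixed helper. On heads, it collects $2K$ at time $b+1$, and can collect $Z$ at time $b+2$. On tails, it does best to collect the larger of $j$ and $Z$ and then the smaller. The resulting policy has $A=0$ and, by (5),
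$$\begin{aligned}
B&=\tfrac12\beta_{b+2}EZ+\tfrac12\big[\beta_{b+2}(j+EZ)+(\beta_{b+1}-\beta_{b+2})E\max\{j,Z\}\big]\\
&=p_j+q\,\mathbf 1\{j\in C\},
\end{aligned}\tag{6}$$
where $p_j>0$ does not depend on $C$, and $q=(\beta_{b+1}-\beta_{b+2})/(4m)>0$.

There are finitely many choices of $j\ge0$, of a family of at most $n$ helpers (possibly empty), and of a policy from time 1 on. Take $K$ so large that, in all of these, every policy with $A<0$ earns at most $-1$. From $\xi_0$, starting a helper gives $A<0$, so the optimal reward is 0. Property i) follows, with $T_0=0$ and, for $j\ge1$,
$$T_j=p_j+q,\qquad \ell_j=q,\qquad L_j(\mathcal H)=q\,\mathbf 1\{\mathcal H\text{ does not cover }j\}. \tag{7}$$
Note also that the leader without helpers has optimal reward 0 from every $\xi_j$.

Finally, a policy that starts a helper at time 0 has $A\le H-H/\beta_a$, which is negative because $a\ge1$. Increasing $K$ if necessary gives ii).

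### B. An Ascent at 0 Only

Now $\alpha_0<\alpha_1$, and $\alpha_t\le\alpha_1$ for all $t$. It may be impossible to stop the controller from trying many helpers in turn. We use widely separated scales, so that one suitable helper does much better than all the unsuitable ones together.

Choose $K$ with $K(\alpha_1-\alpha_0)\ge\gamma_0+1$, so that $K\alpha_1\ge2$. Define
$$\kappa=\beta_1(\alpha_1/2)^n,\qquad \eta_1=\tfrac12,\qquad \eta_{j+1}=\frac{\epsilon\kappa\eta_j^n}{2\gamma_0}<\eta_j .$$
Define $0=d_0<d_1<\cdots<d_m=1$ by $d_{j-1}=\eta_{j+1}d_j$ for $2\le j\le m$.

*The leader.* Each $\xi_j$ is absorbing, with reward $1-d_j$.

*A helper of type $C$.* Its first step pays $1-K\alpha_1$ and reveals $Z\in\{d_0,\dots,d_m\}$, where, for $1\le j\le m$,
$$P(Z\ge d_j)=\begin{cases}\eta_{j+1},& j\in C,\\ \eta_j,& j\notin C.\end{cases}$$
These probabilities are nonincreasing in $j$, and $P(Z=0)\ge1/2$. Every later step pays $1-Z$. If $Z=0$, the second step also pays a bonus of $K/P(Z=0)$.

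A helper started at time $t$ yields an expected discounted bonus of at most $K\beta_{t+1}=K\alpha_t\beta_t$, with equality if the bonus is collected at once. Define the *shortfall* at time $t$ by
$$\sigma_t=\begin{cases}
1&\text{if we have retired},\\
d_j&\text{if the leader is worked on in state }\xi_j,\\
Z&\text{if a previously started helper is worked on},\\
K(\alpha_1-\alpha_t)&\text{if a helper is started}.
\end{cases}$$
All shortfalls are nonnegative. The expected reward from time 1 on is at most
$$\gamma_1-E\sum_{t\ge1}\beta_t\sigma_t, \tag{8}$$
with equality if bonuses are collected at once. Put $T_j=\gamma_1$ and $\ell_j=\kappa\eta_j^nd_j$. Then $L_j\ge0$, and staying with the leader shows that $L_0=0$.

Suppose that $\mathcal H$ covers $j$. Start a covering helper at time 1, so that $\sigma_1=0$. Stay with it forever if $Z<d_j$, and use the leader forever otherwise. Then
$$L_j\le\gamma_0(d_{j-1}+\eta_{j+1}d_j)\le2\gamma_0\eta_{j+1}d_j=\epsilon\ell_j .$$

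Suppose that $\mathcal H$ does not cover $j$, and regard all the variables $Z$ as drawn in advance. With probability at least $\eta_j^n$, they are all at least $d_j$. On this event, and under any policy, let $t\ge1$ be the first time at which either no helper is started or $\alpha_t<\alpha_1/2$. Then $t\le n+1$ and $\beta_t\ge\kappa$. If a helper is started at $t$, then $\sigma_t\ge K\alpha_1/2\ge1\ge d_j$. Every other action also gives $\sigma_t\ge d_j$. By (8), $L_j\ge\ell_j$, which proves i).

For ii), assign the shortfall $1-r\ge0$ to the leader's new state, and apply the same bound from time 0. A policy that starts a helper at time 0 earns at most $\gamma_0-K(\alpha_1-\alpha_0)\le-1$. ∎

## III. Optimality of Writeoff Policies

Writeoff policies were introduced by Whittle [2]. Since our problem is not stationary, we let the writeoff sets $S_t^i$ depend on time. Project $i$ is written off at the first $t$ at which its state lies in $S_t^i$. A writeoff policy never works on such a project again, and it retires exactly when no project is left.

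*Theorem 2:*

a) A writeoff policy that is optimal from every initial state exists for all collections of projects if and only if there is no ascent. If there is an ascent and $N\ge2$, any subset of a finite product set $X$ can be exactly the set of states in $X$ from which immediate retirement is optimal.

b) If there is no ascent at any $a\ge1$, then for each initial state some writeoff policy is optimal. If there is an ascent at some $a\ge1$, then there are two projects and an initial state $x$ such that $V(x,M)>M$, but every writeoff policy earns at most $M$ from $x$.

Thus, in the last case, writeoff policies can lose the entire gain over retirement, even when their sets are chosen with the whole instance in view.

*Proof:* a) Suppose that there is no ascent. We follow the deduction in [1]. Let $S_t^i=\{x^i:g_t^{\{i\}}(x^i)=0\}$. By (3), these sets grow with $t$.

At time $t$, let $I$ be the set of projects whose states lie outside their writeoff sets. Applying Theorem 1a) repeatedly, from time $t$, shows that $g_t^I(x)$ equals the optimal reward with all projects. If $I$ is empty, retirement is optimal. Otherwise $g_t^I(x)>0$, so some $i\in I$ attains the maximum in (2) for $I$. Since adding projects cannot decrease $g_{t+1}^I$, the same $i$ attains the maximum for the full problem. These choices define an optimal policy. A project outside $I$ keeps its state and stays in its writeoff set, so this is a writeoff policy.

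If there is an ascent, apply Theorem 1b) with $F=-1$ on the desired subset and $F=1$ elsewhere. Retirement is then the only optimal action on that subset, and is not optimal on the rest of $X$. A writeoff policy retires at time 0 on a product set. Taking the subset to be the diagonal of $\{0,1\}^2$ shows that no writeoff policy is optimal from every state.

b) If there is no ascent at any $a\ge1$, use part a) from time 1 on. At time 0, write off every project if retirement is optimal from the given state. Otherwise write off none, and make an optimal first choice.

If there is an ascent at $a\ge1$, use Section II-A with $m=n=1$ and one helper of type $\{1\}$. Let the leader's initial state have reward 0, and let it lead to $\xi_1$ with probability $\pi>0$ and to $\xi_0$ otherwise. The optimal reward is $\pi T_1>0$.

A writeoff policy that retires or starts the helper at time 0 earns at most 0. If it begins with the leader, the helper's state does not change, so whether the helper is written off by time 1 does not depend on the leader's transition. If it is written off, only the leader remains, and the reward is at most 0. If it is not, the policy cannot retire at time 1. From $\xi_0$ it must then start the helper or work on the dead leader, and so earns at most $-\beta_1$. Its total reward is at most $\pi T_1-(1-\pi)\beta_1$, which is negative for small $\pi$. ∎

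## IV. On Inequalities Between Sets of Projects

Fix the initial states. Let $G(I)$ be the optimal reward with the set $I$ of projects, less $M$. The function $G$ is always nondecreasing, with $G(\emptyset)=0$. It is subadditive when there is no ascent, and submodular for constant $\alpha_t$ [3]. One might hope that some weaker inequality, perhaps with a constant factor, survives an ascent. The next result shows that, in the presence of one extra project that is worthless alone, only monotonicity does.

*Theorem 3:* Let $f$ be a nondecreasing function on the subsets of $\{1,\dots,n\}$, with $f(\emptyset)=0$. If there is an ascent, there are finite-state projects $0,1,\dots,n$ such that, for every $I\subseteq\{1,\dots,n\}$,

a) $G(I)=0$, and $G(I\cup\{0\})>0$ if and only if $f(I)>0$.

If there is an ascent at some $a\ge2$, the projects can be chosen so that, in addition,

b) $G(I\cup\{0\})=f(I)$.

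*Proof:* We may assume that $f$ is not identically zero. Identify $\{1,\dots,m\}$ with the subsets $J$ of $\{1,\dots,n\}$, and apply Lemma 1 with $\epsilon=1/(3m)$. Project 0 is the leader, and project $i$ is a helper of type $\{J:i\notin J\}$. By ii), $G(I)=0$. The family $I$ covers $J$ exactly when $I\not\subseteq J$. Consequently, for $v\ge0$, it covers every $J$ with $f(J)\le v$ if and only if $f(I)>v$.

a) For each $J$ with $f(J)=0$, let the leader's initial state lead to $\xi_J$ with probability $\delta/\ell_J$, where $\delta\in(0,1]$ is small. The remaining probability goes to $\xi_0$. Give this state the reward $\delta/2-\sum_j\pi_jT_j$, where the $\pi_j$ are its transition probabilities.

For nonempty $I$, beginning with the leader earns at best at least $\delta/2-\delta/3>0$ if $f(I)>0$, and at most $-\delta/2$ otherwise. Beginning with a helper earns at most $-1$. The case $I=\emptyset$ follows by comparison with a single helper of empty type.

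b) Use the construction of Section II-A. Let $0=v_0<v_1<\cdots<v_s$ be the values of $f$, and let $\mathcal D_k=\{J:f(J)\le v_{k-1}\}$ for $1\le k\le s$. Since $a\ge2$, each $\xi_J$ has reward 0 and a unique successor $\xi_J'$. The optimal policy of Section II-A works on the leader at time 1, so (7) also describes the optimal reward from $\xi'_J$ at time 2.

Give the leader two new initial steps. The first pays 0 and draws $k$ with probability $c(v_k-v_{k-1})|\mathcal D_k|$, where $c>0$ is a normalizing constant. The second pays $-\phi_k$ and moves to $\xi_J'$, with $J$ uniform on $\mathcal D_k$. Here
$$\beta_1\phi_k=\frac1{|\mathcal D_k|}\Big(\sum_{J\in\mathcal D_k}(p_J+q)-q\Big)>0 .$$
Starting a helper at time 0 or 1 gives $A\le H-H\beta_1/\beta_a<0$. For large $K$, this is worse than retiring.

Let $I$ be nonempty, and let $u$ be the number of members of $\mathcal D_k$ that it does not cover. By (7), taking the leader's second step at time 1, and continuing optimally, is worth $q(1-u)/|\mathcal D_k|$. This is positive exactly when $u=0$, that is, when $f(I)\ge v_k$. Otherwise it is optimal to retire. Therefore
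$$G(I\cup\{0\})=cq\sum_{k=1}^s(v_k-v_{k-1})\mathbf 1\{f(I)\ge v_k\}=cq\,f(I).$$
The leader alone has value 0, so this also holds for $I=\emptyset$. Dividing all rewards by $cq$ completes the proof. ∎

We do not claim part b) when all ascents occur at times 0 or 1.

Finally, an elementary example shows that Theorem 1a) cannot be strengthened to submodularity for any nonconstant sequence without an ascent. Let $\alpha_0=\cdots=\alpha_{k-1}>\alpha_k$. Project 0 pays $-P\beta_{k+1}/\beta_1$, then 0 for $k-1$ steps, then $P$. It is profitable only if it is run without interruption from time 0, and we choose $P$ so that this profit is 1. Projects 1 and 2 each pay $r=1/(1-\beta_{k+1})$ once. A finished project has a prohibitively negative reward. Then $G(\{0\})=1$ and $G(\{0,1\})=G(\{0,2\})=r$, whereas
$$G(\{0,1,2\})+G(\{0\})\ge r(1+\beta_1)+1>r(1+\beta_{k+1})+1=2r .$$
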